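# An antithetic multiplier bootstrap for the empirical copula process with almost parametric accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit of the empirical copula process involves partial derivatives of the unknown copula, which cannot be estimated at the parametric rate. We show that inference can nevertheless be calibrated at almost this rate, by a bootstrap without derivative estimates or tuning parameters. It splits the sample at random and compares the empirical copulas of the two halves. We assume independent observations in a fixed dimension, and smoothness conditions which admit Gaussian, Clayton and bivariate Gumbel copulas. Every Lipschitz functional of the process and finitely many of its replicates then behave like independent copies of the limit, with error $O(n^{-1/2+\varepsilon})$ on smooth test functions. A slightly randomized Monte Carlo test has a level error of this order for every such functional. For confidence bands and Cramér–von Mises balls no randomization is needed. In contrast, bivariate Kolmogorov–Smirnov bands from the three standard bootstraps, with two-point multipliers and bandwidth $n^{-1/2}$, overcover by $n^{-1/4+o(1)}$.

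## 1 Introduction

Nonparametric inference for a copula $C$ rests on the process $\sqrt n(C_n-C)$, where $C_n$ is the empirical copula. Its Gaussian limit depends on the gradient of $C$, so critical values are obtained by resampling. Fermanian, Radulović and Wegkamp (2004) justified the ordinary bootstrap, and Rémillard and Scaillet (2009) combined multipliers with estimated derivatives. Bücher and Dette (2010) introduced the direct multiplier method in order to dispense with such estimates. In their simulations all three methods gave Kolmogorov–Smirnov quantiles that were too large, and the two derivative-free methods did worst.

Later proposals include subsampling [Kojadinovic and Stemikovskaya (2019)] and smooth resampling [Kiriliouk, Segers and Tsukahara (2019), Kojadinovic and Yi (2023)]. The published justifications known to us are consistency theorems, and the methods have been compared by simulation. The usual tool for rates is the linearization of Stute (1984), whose remainder is of order $n^{-1/4}$ up to logarithms [see Segers (2012) and Bücher and Pakzad (2025)]. Even sharp results for sums of independent vectors, such as those of Chernozhukov, Chetverikov, Kato and Koike (2026), lose this amount when transferred to copulas.

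This paper asks how accurate a derivative-free bootstrap can be. We compare the direct multiplier copula with the copula computed from the opposite multipliers, instead of centering it at $C_n$. Under the smoothness assumptions of Condition 2.1 we obtain three results.

1. On smooth test functions, the joint law of a statistic and its replicates is accurate to order $n^{-1/2+\varepsilon}$, uniformly over all Lipschitz statistics of the process.
2. Confidence bands over any set that meets the open cube have coverage error $O(n^{-1/2+\varepsilon})$, and so do Cramér–von Mises balls.
3. The three bivariate methods simulated by Bücher and Dette (2010) give Kolmogorov–Smirnov bands that overcover by $n^{-1/4+o(1)}$ at every level.

Thus the effect seen in their tables is systematic, and a method without derivatives has twice the error exponent of the method that won their comparison.

Half-samples go back to Hartigan (1969) and McCarthy (1969). For a single sample quantile it is known that the conditional bootstrap law has error $n^{-1/4}$ while the coverage error is smaller [Falk and Reiss (1989), Falk and Kaufmann (1991)]. For a process there is also a bias of order $n^{-1/4}$, and the antithetic construction removes it. Conditional and joint unconditional consistency are equivalent [Bücher and Kojadinovic (2019)]. Our rates concern the joint law, which determines the level of a test.

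Section 2 defines the procedures and states the results. Section 3 reduces all four procedures to a Gaussian model, and Section 4 analyses their accuracy in that model.

## 2 The empirical copula process and four bootstrap approximations

Let $X_1,\dots,X_n$ be independent identically distributed vectors in $\mathbb R^d$, $d\ge2$, with continuous margins and copula $C$. For a distribution function $H$ put $\Phi(H)(u)=H(H_1^-(u_1),\dots,H_d^-(u_d))$. For nonnegative weights $w_1,\dots,w_n$ with sum $n$ let

$$F_n^w(x)=\frac1n\sum_{i=1}^n w_i\mathbb I\{X_i\le x\},\qquad C_n^w=\Phi(F_n^w).$$

We omit $w$ if all weights equal one, and write $\alpha_n=\sqrt n(C_n-C)$. Let $\rho(t)=t(1-t)$. The letter $K$ denotes finite constants that may change from line to line.

**Condition 2.1.**

(A1) The derivative $p_j=\partial_jC$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$. The derivative $\partial_i\partial_jC$ exists and is continuous where $0<u_i,u_j<1$, and $|\partial_i\partial_jC(u)|\le K/\max\{\rho(u_i),\rho(u_j)\}$.

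(A2) $C$ has a continuously differentiable density $c$ on $(0,1)^d$, and for every $j$,

$$c(u)\ge K^{-1}\min_i\rho(u_i)^K,\qquad \int\big(\partial_j\sqrt{c(u)}\big)^2\,du_{-j}\le K\rho(u_j)^{-2}.$$

**Remark 2.2.** (A1) consists of Conditions 2.1 and 4.1 of Segers (2012). It holds for bivariate Gumbel copulas [Segers (2012), Example 5.3], and for nonsingular Gaussian copulas and Clayton copulas with positive parameter [Bücher and Pakzad (2025), Example 2.6].

These families also satisfy (A2). The lower bound is read off from their densities. The integral is a quarter of the Fisher information about $u_j$ in the conditional law of the other coordinates. For Clayton and Gumbel copulas, differentiation gives $|\partial_j\log c|\le K/\rho(u_j)$. For Gaussian copulas the conditional law is a normal location family on the normal scale, and the normal quantile function has derivative at most $K/\rho$.

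For a function $b$ on $[0,1]^d$ write $b_j(t)=b(1,\dots,t,\dots,1)$ for its margins, and put

$$Lb(u)=b(u)-\sum_{j=1}^d p_j(u)b_j(u_j),$$

with $p_j=0$ if $u_j\in\{0,1\}$. A *bridge* is a continuous centered Gaussian field $\mathbb B$ with covariance $C(u\wedge v)-C(u)C(v)$. The weak limit of $\alpha_n$ is $\mathbb G_C=L\mathbb B$.

All weights are independent of the data. Let $W$ be multinomial with $n$ trials and equal probabilities. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,2\}$, and put

$$w_i^+=\xi_i/\bar\xi_n,\qquad w_i^-=(2-\xi_i)/(2-\bar\xi_n).$$

If all $\xi_i$ agree, set $w_i^\pm=1$. Bücher and Dette (2010) found two-point multipliers with variance one to work best. With our multipliers, their three processes are

$$\alpha_n^{res}=\sqrt n(C_n^W-C_n),\qquad \alpha_n^{dm}=\sqrt n(C_n^{w^+}-C_n),\qquad \alpha_n^{pdm}(u)=\beta_n(u)-\sum_j\hat p_j(u)\beta_{nj}(u_j).$$

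Here $\beta_n(u)=\sqrt n(F_n^{w^+}-F_n)(F_{n1}^-(u_1),\dots,F_{nd}^-(u_d))$ and

$$\hat p_j(u)=\frac{C_n(u+he_j)-C_n(u-he_j)}{2h},\qquad h=n^{-1/2},$$

with arguments truncated to the unit cube. We propose the *antithetic direct multiplier* process

$$\alpha_n^{adm}=\frac{\sqrt n}{2}\big(C_n^{w^+}-C_n^{w^-}\big).\tag{1}$$

The two terms in (1) are the ordinary empirical copulas of a random half of the sample and of its complement.

**Theorem 2.3.** *Assume Condition 2.1. Let $T:\ell^\infty([0,1]^d)\to\mathbb R$ be 1-Lipschitz, and let $\Psi\in C^2(\mathbb R^{B+1})$ have first and second partial derivatives bounded by one. Let $\alpha_n^{(1)},\dots,\alpha_n^{(B)}$ be copies of (1) from independent multipliers, and let $\mathbb G^0,\dots,\mathbb G^B$ be independent copies of $\mathbb G_C$. For every $\varepsilon>0$,*

$$\Big|\mathbb E\Psi\big(T(\alpha_n),T(\alpha_n^{(1)}),\dots,T(\alpha_n^{(B)})\big)-\mathbb E\Psi\big(T(\mathbb G^0),\dots,T(\mathbb G^B)\big)\Big|\le KB^2n^{-1/2+\varepsilon},$$

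*where $K$ depends only on $C$ and $\varepsilon$.*

No convexity of $T$ and no regularity of the law of $T(\mathbb G_C)$ are required.

**Corollary 2.4.** *In the setting of Theorem 2.3, let $0<\sigma\le1$ and let $N_0,\dots,N_B$ be additional independent standard normal variables. Let $\tilde q$ be the $k$th smallest of the numbers $T(\alpha_n^{(b)})+\sigma(N_b-N_0)$, $1\le b\le B$. Then*

$$\Big|\mathbb P\big(T(\alpha_n)\le\tilde q\big)-\frac{k}{B+1}\Big|\le KB^2\sigma^{-2}n^{-1/2+\varepsilon}.$$

**Proof.** Given the statistics, the probability is a Gaussian convolution of an indicator function. Its first and second derivatives are bounded by $2\sigma^{-2}$. For independent identically distributed arguments its mean is $k/(B+1)$. Now apply Theorem 2.3. □

One may let $B\to\infty$ and $\sigma\to0$ like powers of $\log n$. The added noise then vanishes and the error remains $O(n^{-1/2+\varepsilon})$.

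For the two standard kinds of statistics no noise is needed. Consider

$$T(f)=\sup_{u\in A}|f(u)|\qquad\text{or}\qquad T(f)=\Big(\int_{[0,1]^d}f^2\Big)^{1/2},\tag{2}$$

where $A\subset[0,1]^d$ is a fixed set that meets $(0,1)^d$. Fix $\gamma\in(0,1)$, and let $\hat q^{\bullet}$ be the $\gamma$-quantile of the conditional law of $T(\alpha_n^\bullet)$ given the data.

**Theorem 2.5.** *Assume Condition 2.1 and let $T$ be as in (2). For every $\varepsilon>0$,*

$$\mathbb P\big(T(\alpha_n)\le\hat q^{adm}\big)=\gamma+O(n^{-1/2+\varepsilon}).$$

**Theorem 2.6.** *Assume Condition 2.1 with $d=2$, and let $T=\|\cdot\|_\infty$. For $\bullet\in\{res,dm,pdm\}$, every $\varepsilon>0$ and all large $n$,*

$$n^{-1/4-\varepsilon}\le\mathbb P\big(\|\alpha_n\|_\infty\le\hat q^{\bullet}\big)-\gamma\le n^{-1/4+\varepsilon}.$$

**Remark 2.7.** The exponent in Theorem 2.3 cannot be improved. Take the bivariate independence copula, $T(f)=f(1/2,1/2)$ and $\Psi(t_0,t_1)=t_0-t_1$. For odd $n$ the left-hand side is $\sqrt n\{(n+1)^2/(4n^2)-1/4\}\ge1/(2\sqrt n)$.

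The sign in Theorem 2.6 agrees with Table 17 of Bücher and Dette (2010). For $n=100$ the true 90% quantile there is 0.593, against 0.620, 0.762 and 0.800 for *pdm*, *dm* and *res*. Our results are asymptotic. They do not rank these three methods, and we report no new simulations.

## 3 Gaussian approximations

Condition 2.1 is assumed from now on. By rank invariance we may suppose that $X_i$ has distribution function $C$. Probability spaces are extended as needed, and couplings are glued along common marginals.

We write $Y\prec a_n$ or $Y=O_\prec(a_n)$ if $\|Y\|_{L^\nu}=O(n^\varepsilon a_n)$ for all $\nu<\infty$ and $\varepsilon>0$. For random functions, $f\approx g$ means $\|f-g\|_\infty\prec n^{-1/2}$. An event is *negligible* if its probability decreases faster than every power of $n$. A maximum of polynomially many variables that are uniformly $O_\prec(a_n)$ is again $O_\prec(a_n)$.

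We have $\mathbb G_C(u)=\int f_u\,d\mathbb B$ for the bounded functions

$$f_u(y)=\mathbb I\{y\le u\}-C(u)-\sum_jp_j(u)\big(\mathbb I\{y_j\le u_j\}-u_j\big).$$

By (A1) and $0\le p_j\le1$, we have $\rho(u_j)|p_j(u)-p_j(u')|\le K|u-u'|$. Hence $\int|f_u-f_{u'}|\,dC\le K|u-u'|$, and

$$\big|\mathrm{Cov}\big(\mathbb G_C(u)-\mathbb G_C(u'),\mathbb G_C(v)\big)\big|\le K|u-u'|.\tag{3}$$

In particular, the increments of $\mathbb G_C$ have variance at most $K|u-u'|$. By chaining, every continuous centered Gaussian field $Y$ with this property satisfies

$$\sup_{u,u'}\frac{|Y(u)-Y(u')|}{|u-u'|^{1/2}+n^{-1/2}}\prec1.\tag{4}$$

### 3.1 Empirical and multiplier processes

We need a multivariate coupling of the type of Komlós, Major and Tusnády (1975). The bounds of Massart (1989) lose a power of $n$, so we include a proof. The martingale coupling below is that of Eldan, Mikulincer and Zhai (2020). We estimate its error in one direction at a time.

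**Lemma 3.1.** *Let $M^1,\dots,M^n$, $n\ge2$, be continuous $\mathbb R^D$-valued martingales on $[0,\tau]$, started at zero, with independent filtrations. Suppose that $d\langle M^i\rangle_t=Y_t^i\,dt$, where $Y_t^i$ has operator norm at most one. Put $Z=\sum_iM^i_\tau$. There is a centered Gaussian vector $\Gamma$ with the covariance of $Z$, independent of the initial $\sigma$-fields, such that*

$$\|\langle Z-\Gamma,v\rangle\|_{L^\nu}\le K_\nu\sqrt\tau\log n\qquad(|v|=1,\ \nu\ge2).$$

**Proof.** Add an independent standard Brownian motion $M^0$ in $\mathbb R^D$, and let $M=\sum_{i=0}^nM^i$. The bracket of $M$ has density $A_t=I+\sum_iY^i_t$, with spectrum in $[1,n+1]$. Put $\bar A_t=\mathbb EA_t$.

By Lévy's theorem, $W_t=\int_0^tA_s^{-1/2}dM_s$ is a Brownian motion independent of the initial $\sigma$-fields. The vector $\Gamma'=\int_0^\tau\bar A_t^{1/2}dW_t$ is Gaussian with covariance $\mathrm{Cov}(Z)+\tau I$. It can be split into $\Gamma$ and an independent $N(0,\tau I)$ vector. This vector and $M^0_\tau$ cost at most $K_\nu\sqrt\tau$. By the Burkholder–Davis–Gundy inequality, it remains to bound $|(A_t^{1/2}-\bar A_t^{1/2})v|$ in $L^\nu$ by $K_\nu\log n$.

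Fix $t$ and drop it from the notation. For deterministic $z$,

$$\sum_i\mathbb E|Y^iz|^2\le z^\top\bar Az,\qquad |Y^iz|\le|z|\le|\bar A^{1/2}z|.$$

The Hoffmann-Jørgensen inequality [Ledoux and Talagrand (1991), Theorem 6.20] bounds the $L^\nu$ norm of a sum of independent centered vectors by $K_\nu$ times the sum of its $L^1$ norm and the $L^\nu$ norm of the largest summand. Therefore

$$\big\||(A-\bar A)z|\big\|_{L^\nu}\le K_\nu|\bar A^{1/2}z|.$$

Differentiating $e^{-sA^{1/2}}(A^{1/2}-\bar A^{1/2})e^{-s\bar A^{1/2}}$ in $s$ gives

$$A^{1/2}-\bar A^{1/2}=\int_0^\infty e^{-sA^{1/2}}(A-\bar A)e^{-s\bar A^{1/2}}\,ds.$$

The vector $z=e^{-s\bar A^{1/2}}v$ is deterministic and satisfies $|\bar A^{1/2}z|\le\min(1/s,\sqrt{n+1})$. The required norm is thus at most

$$K_\nu\int_0^\infty e^{-s}\min(1/s,\sqrt{n+1})\,ds\le K_\nu\log n.\qquad\square$$

**Lemma 3.2.** *There is a bridge $\mathbb B$ with $\sqrt n(F_n-C)\approx\mathbb B$. For $w=W$ or $w=w^+$ there is a bridge $\mathbb B'$, independent of the data, with $\sqrt n(F_n^w-F_n)\approx\mathbb B'$. In the second case also $\sqrt n(F_n^{w^-}-F_n)\approx-\mathbb B'$.*

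**Proof.** Let $n\le2^k<2n$. Let $\zeta(y)$ be the vector of indicators of all products of $d$ dyadic intervals with lengths at least $2^{-k}$, so that $|\zeta(y)|^2=(k+1)^d$. For $u$ in the grid of mesh $2^{-k}$, the usual dyadic decomposition gives $\mathbb I\{y\le u\}=\langle\zeta(y),v_u\rangle$ with $|v_u|^2\le(k+1)^d$.

Reveal the $dk$ relevant binary digits of $X_i$ one at a time. The conditional expectations of $\zeta(X_i)$ form a martingale, and each step takes at most two values, at distance at most $2|\zeta|$. As in Dubins (1968), realize each step by a one-dimensional Brownian motion stopped on leaving a segment. Such exit times have exponential tails on the scale $|\zeta|^2$. The total time therefore exceeds $\tau=(\log n)^{d+4}$ only on a negligible event.

Stopping at $\tau$ lowers the covariance by a nonnegative matrix whose norm is smaller than every power of $n$. We restore it by adding an independent Gaussian vector. Lemma 3.1 now gives the first assertion on the grid. Every coordinate slab of width $2^{-k}$ contains $O_\prec(1)$ observations, so (4) extends it to the cube.

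Next let $\epsilon_i$ be independent signs or standard normal variables, realized as stopped Brownian motions. Apply Lemma 3.1 to the vectors $\epsilon_i(\zeta(X_i)-\mathbb E\zeta(X_i))/(2|\zeta|)$, with $X_i$ in the initial $\sigma$-field. This gives a bridge $\mathbb B'$, independent of the data, with

$$\mathbb B'\approx n^{-1/2}\sum_i\epsilon_i(\mathbb I\{X_i\le\cdot\}-C)\approx n^{-1/2}\sum_i\epsilon_i(\mathbb I\{X_i\le\cdot\}-F_n).$$

For $\epsilon_i=\xi_i-1$, the last process equals $\pm(1\pm\bar\epsilon_n)\sqrt n(F_n^{w^\pm}-F_n)$, and $\bar\epsilon_n\prec n^{-1/2}$.

For $W$, apply the first construction conditionally to a sample from $F_n$. On the grid it couples $\sqrt n(F_n^W-F_n)$ with a Gaussian vector whose conditional law is that of the last process for normal $\epsilon_i$. Combining the two couplings completes the proof, since $\max_iW_i\prec1$. □

### 3.2 Removing the ranks

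Passing to ranks amounts to a random change of time. Ignoring that change costs $n^{-1/4}$. We instead change the coupling, as Csörgő and Révész (1978) did for the quantile process.

For $a\ge n^{-1/2}$, call a nondecreasing map $\theta$ of $[0,1]$ *$a$-regular* if it fixes $0$ and $1$ and

$$|\theta(t)-\theta(s)-(t-s)|\le a\sqrt{t-s}+a^2\qquad(s<t).$$

Put $s_i=\sqrt{\rho(u_i)}+a$. Such a map moves $u_i$ by at most $2as_i$. Moreover,

$$|x_i-u_i|\le2as_i\ \text{ for all }i\quad\Longrightarrow\quad s_j|p_j(x)-p_j(u)|\le Ka.\tag{5}$$

This is trivial if $s_j\le20a$. Otherwise (A1) gives $|\partial_ip_j|\le K/\max(s_i,s_j)^2$ on the segment from $u$ to $x$, and (5) follows by integration.

For a bridge $\mathbb B$ and $t<1$, let $\theta_j^{\mathbb B}(t)$ be the smallest solution $s$ of

$$s+\mathbb B_j(s)/\sqrt n=t,\tag{6}$$

and put $\theta_j^{\mathbb B}(1)=1$. By (4), this map is $a$-regular with $a\prec n^{-1/2}$. If two numbers solve (6) up to $O_\prec(1/n)$, their distance $x$ satisfies $x\le O_\prec(1)(1/n+\sqrt{x/n})$, so $x\prec1/n$. We let $\theta^{\mathbb B}$ act coordinatewise.

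**Lemma 3.3.** *Let $\mathbb B$ be a bridge and let $\mathbb G'$ be zero or a copy of $\mathbb G_C$. Let $H$ be a random distribution function on the cube with $\sqrt n(H-C)\approx\mathbb G'+\mathbb B$. Then $\sup_{t>0}|H_j^-(t)-\theta_j^{\mathbb B}(t)|\prec1/n$, and*

$$\sqrt n(\Phi(H)-C)\approx(\mathbb G'+L\mathbb B)\circ\theta^{\mathbb B}.$$

**Proof.** The margins of $\mathbb G'$ vanish, so $H_j^-(t)$ solves (6) up to $O_\prec(1/n)$. This proves the first assertion. With $x=\theta^{\mathbb B}(u)$, (4) then gives, uniformly in $u$,

$$\Phi(H)(u)=C(x)+(\mathbb G'+\mathbb B)(x)/\sqrt n+O_\prec(1/n).$$

By the mean value theorem and (5), $C(x)-C(u)=\sum_jp_j(x)(x_j-u_j)+O_\prec(1/n)$. Finally, $x_j-u_j=-\mathbb B_j(x_j)/\sqrt n$. □

Fix a coordinate $j$ and write $u=(t,v)$ with $t=u_j$. For a standard white noise $\mathcal W$ on the cube, consider

$$Y(t,v)=\int_0^t\!\!\int\psi_{s,v}(y)\,\mathcal W(ds,dy).$$

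We write $Y=\mathbb W$ for $\psi_{s,v}(y)=\mathbb I\{y\le v\}\sqrt{c(s,y)}$, and $Y=\mathbb K$ for $\psi_{s,v}(y)=(\mathbb I\{y\le v\}-p_j(s,v))\sqrt{c(s,y)}$. Both fields satisfy (4). The field $\mathbb B=\mathbb W-C\,\mathbb W(1,\dots,1)$ is a bridge, $\mathbb K$ is independent of $\mathbb B_j$, and

$$\mathbb B(t,v)=\mathbb K(t,v)+\int_0^tp_j(s,v)\,d\mathbb B_j(s).$$

Integration by parts gives

$$L\mathbb B(t,v)=\mathbb K(t,v)-\int_0^t\mathbb B_j(s)\,\partial_jp_j(s,v)\,ds-\sum_{l\ne j}p_l(t,v)\mathbb B_l(v_l).\tag{7}$$

**Lemma 3.4.** *Let $Y$ be $\mathbb W$ or $\mathbb K$, and let $\theta$ be deterministic and $a$-regular. There is a copy $Y'$ of $Y$ such that $\sup_{t,v}|Y(\theta(t),v)-Y'(t,v)|\prec a$, uniformly in $\theta$.*

**Proof.** We may assume $a<1/100$. Take a dyadic grid $(t_l)$ with mesh between $100a^2$ and $200a^2$.

First let $w$ be a scalar Brownian motion. For a dyadic interval $[s,t]$ of length $\ell$ whose midpoint $\mu$ is a grid point, write

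$$w_{\theta(\mu)}=(1-\lambda)w_{\theta(s)}+\lambda w_{\theta(t)}+\varsigma g,$$

where $\lambda=(\theta(\mu)-\theta(s))/(\theta(t)-\theta(s))$ and $\varsigma^2=\lambda(1-\lambda)(\theta(t)-\theta(s))$. The variables $g$ are independent standard normal and independent of $w_1$. Build a Brownian motion $w'$ by Lévy's construction, with $w'_1=w_1$ and

$$w'_\mu=\tfrac12(w'_s+w'_t)+\tfrac12\sqrt\ell\,g,$$

using independent bridges between grid points. Regularity gives $|\lambda-\frac12|\le Ka/\sqrt\ell$ and $|\varsigma-\frac12\sqrt\ell|\le Ka$. Each level thus increases the maximal $L^2$ error by at most $Ka$, and $\|w_{\theta(t_l)}-w'_{t_l}\|_{L^2}\le Ka\log n$.

Apply this independently to the coordinates of $\mathcal W$ in an orthonormal basis of $L^2([0,1]^{d-1})$. We obtain a white noise $\mathcal W'$, jointly Gaussian with $\mathcal W$. With $\mathcal W_t(\psi)=\int_0^t\int\psi\,d\mathcal W$, it satisfies

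$$\|\mathcal W_{\theta(t_l)}(\psi)-\mathcal W'_{t_l}(\psi)\|_{L^2}\le Ka\log n\,\|\psi\|_2.\tag{8}$$

Define $Y'$ from $\mathcal W'$. By Condition 2.1,

$$\|\psi_{s,v}\|_2\le1,\qquad\|\psi_{t,v}-\psi_{s,v}\|_2\le K\int_s^t\frac{dx}{\rho(x)}.$$

Let $m_l$ be the midpoint of $[t_l,t_{l+1}]$. Replace the integrand by $\psi_{m_l,v}$ on this interval for $Y'$, and on $[\theta(t_l),\theta(t_{l+1})]$ for $Y$. Both intervals have length at most $Ka^2$ and lie within $Ka\sqrt{\rho(m_l)}$ of $m_l$. The replacement error therefore has variance at most

$$K\sum_la^2\min\{1,a^2/\rho(m_l)\}\le Ka^2\log n.$$

Since $\sum_l\|\psi_{m_{l+1},v}-\psi_{m_l,v}\|_2\le K\log n$, summation by parts and (8) give

$$\|Y(\theta(t_l),v)-Y'(t_l,v)\|_{L^2}\le Ka\log^2n.$$

These differences are Gaussian. Take the maximum over $l$ and over a grid of mesh $1/n$ in $v$, and use (4). □

Given a bridge $\mathbb B^1$, put $\theta^\pm=\theta^{\pm\mathbb B^1}$. Let $p_j^h$ be the quotient $\hat p_j$ with $C$ in place of $C_n$. Define linear operators $P,R$ and a function $U$ as follows.

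| method | $Pf$ | $Rf$ | $U$ |
|---|---|---|---|
| *adm* | $\frac12(f\circ\theta^++f\circ\theta^-)-f$ | $\frac12(f\circ\theta^+-f\circ\theta^-)$ | $0$ |
| *res*, *dm* | $f\circ\theta^+-f$ | $f\circ\theta^+-f$ | $0$ |
| *pdm* | $0$ | $-\frac12\sum_j\mathbb B^1_j\{f(\cdot+he_j)-f(\cdot-he_j)\}$ | $\sum_j(p_j-p_j^h)\mathbb B^1_j$ |

**Proposition 3.5.** *For each method there are bridges $\mathbb B^0,\mathbb B^1$ such that the weights and $\mathbb B^1$ are each independent of $(X_1,\dots,X_n,\mathbb B^0)$, and, with $\mathbb G^b=L\mathbb B^b$,*

$$\alpha_n\approx\mathbb G^0,\qquad\alpha_n^\bullet\approx\mathbb G^1+P\mathbb G^1+R\mathbb G^0+U.\tag{9}$$

*Moreover, there is a copy $\tilde{\mathbb G}$ of $\mathbb G_C$ with $\alpha_n^{adm}\approx\tilde{\mathbb G}$.*

**Proof.** Lemmas 3.2 and 3.3 give $\alpha_n\approx(L\mathbb B)\circ\theta^{\mathbb B}$. We remove the time changes one at a time.

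For coordinate $j$, apply Lemma 3.4 to $\mathbb K$ and $\theta_j^{\mathbb B}$, conditionally on $\mathbb B_j$. The conditional law of $\mathbb K'$ does not depend on $\mathbb B_j$, so $\mathbb B'=\mathbb K'+\int p_j\,d\mathbb B_j$ is a bridge. We have $\mathbb B'_j=\mathbb B_j$. Taking $t=1$ in the lemma gives $\mathbb B'_l\approx\mathbb B_l$ for $l\ne j$. Hence $\|\theta^{\mathbb B'}-\theta^{\mathbb B}\|_\infty\prec1/n$.

Replacing $t$ by $\theta_j^{\mathbb B}(t)$ changes the sum in (7) by $O_\prec(n^{-1/2})$, by (4) and (5). The same holds for the integral. Indeed, $\sup|\mathbb B_j|/\rho^{1/2-\varepsilon}$ has all moments, and the integral of $\rho^{-1/2-\varepsilon}$ between $t$ and $\theta_j^{\mathbb B}(t)$ is at most $Ka^{1-2\varepsilon}$. Thus

$$L\mathbb B(\theta_j^{\mathbb B}(t),v)\approx L\mathbb B'(t,v).$$

After $d$ such steps we obtain $\mathbb B^0$.

Next take the bridge in the second part of Lemma 3.2 and represent it by a field $\mathbb W$ independent of the data. By Lemma 3.3, the maps $F_{nj}^-$, reset to fix $0$ and $1$, are $a$-regular with $a\prec n^{-1/2}$. Apply Lemma 3.4 in each coordinate, conditionally on the data. Since $C$ is Lipschitz, we obtain a bridge $\mathbb B^1$, independent of the data, with

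$$\sqrt n(F_n^w-F_n)\circ(F_{n1}^-,\dots,F_{nd}^-)\approx\mathbb B^1.$$

For $w^-$ the sign is reversed. We carry out the constructions of $\mathbb B^0$ and of the pair consisting of the weights and $\mathbb B^1$ conditionally independently, given the data. This gives the stated independence.

Let $H^w$ be the $w$-weighted distribution function of the normalized rank vectors. Then $\Phi(H^w)=C_n^w$ and $\sqrt n(H^w-C)\approx\mathbb G^0\pm\mathbb B^1$. By Lemma 3.3,

$$\sqrt n(C_n^w-C)\approx(\mathbb G^0\pm\mathbb G^1)\circ\theta^\pm.$$

This proves (9) for *res*, *dm* and *adm*. For *pdm*, use $\beta_n\approx\mathbb B^1$, the boundedness of $\hat p_j$, and

$$\hat p_j=p_j^h+\tfrac12\{\alpha_n(\cdot+he_j)-\alpha_n(\cdot-he_j)\}.$$

Finally, given the multipliers, the two terms in (1) are independent empirical copulas from samples of size $n/2+O_\prec(\sqrt n)$. Apply the first relation in (9) to each. This gives $\alpha_n^{adm}\approx(\mathbb G'-\mathbb G'')/\sqrt2$ for independent copies $\mathbb G',\mathbb G''$ of $\mathbb G_C$. □

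The objects $P,R,U$ depend only on the margins of $\mathbb B^1$. By (4) and the bound $|p_j-p_j^h|\le K\min\{1,h/\rho(u_j)\}$, there is a variable $\kappa\prec n^{-1/2}$ such that

$$\|P\mathbb G^1\|_\infty+\|R\mathbb G^0\|_\infty+\|U\|_\infty\prec n^{-1/4},\qquad\|Pf\|_\infty+\|Rf\|_\infty\le\kappa\,\mathrm{Lip}(f).\tag{10}$$

To have continuous fields, we compose $P,R,U$ with multilinear interpolation from the grid of mesh $1/n$. This preserves (10). It also preserves (9), because $\alpha_n^\bullet$ and $\mathbb G^1$ oscillate by $O_\prec(n^{-1/2})$ on each cell.

## 4 Accuracy of the bootstrap approximations

### 4.1 Lipschitz statistics

A replicate depends on the data through $R\mathbb G^0$, which can be of size $n^{-1/4}$. By (3) and (10), however, its covariance with $\mathbb G^0$ is only $O_\prec(n^{-1/2})$. The next lemma transfers this to nonlinear functionals. It rests on the covariance identity of Houdré, Pérez-Abreu and Surgailis (1998).

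**Lemma 4.1.** *Let $Y,Z$ be jointly Gaussian, centered, continuous fields on the cube. If $f,g$ are 1-Lipschitz for the supremum norm, then*

$$|\mathrm{Cov}(f(Y),g(Z))|\le\sup_{u,v}|\mathrm{Cov}(Y(u),Z(v))|.$$

**Proof.** By grid approximation and mollification it suffices to treat vectors and smooth functions. Let $Z_s=sZ+\sqrt{1-s^2}Z'$ with an independent copy $Z'$. Gaussian integration by parts gives

$$\mathrm{Cov}(f(Y),g(Z))=\int_0^1\sum_{i,j}\mathrm{Cov}(Y_i,Z_j)\,\mathbb E[\partial_if(Y)\partial_jg(Z_s)]\,ds.$$

Both gradients have $\ell^1$ norm at most one. □

**Proof of Theorem 2.3.** Repeat the construction of $\mathbb B^1$ for each replicate, conditionally independently given the data. This yields independent bridges $\mathbb B^0,\dots,\mathbb B^B$ and operators $P_b,R_b$. Put

$$V_0=T(\mathbb G^0),\qquad V_b=T(\mathbb G^b+P_b\mathbb G^b),\qquad D_b=T(\mathbb G^b+P_b\mathbb G^b+R_b\mathbb G^0)-V_b.$$

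Then $D_b\prec n^{-1/4}$. By (9) and Taylor's formula, the first expectation in the theorem equals

$$\mathbb E\Psi(V_0,\dots,V_B)+\sum_{b=1}^B\mathbb E[\partial_b\Psi(V_0,\dots,V_B)D_b]+O_\prec(B^2n^{-1/2}).\tag{11}$$

Define $\tilde D_b$ by replacing $\mathbb G^0$ in $D_b$ with a fresh independent copy for each $b$. Substituting $\tilde D_b$ for $D_b$ changes the $b$th term of (11) by the mean of

$$\mathrm{Cov}\big(\partial_b\Psi(V_0,\dots,V_B),D_b\mid\mathbb B^1,\dots,\mathbb B^B\big).$$

The two arguments are 1-Lipschitz functionals of $\mathbb G^0$ and $R_b\mathbb G^0$. By Lemma 4.1, (3) and (10), this covariance is $O_\prec(n^{-1/2})$.

Reversing the Taylor expansion, we see that (11) equals

$$\mathbb E\Psi(V_0,V_1+\tilde D_1,\dots,V_B+\tilde D_B)+O_\prec(B^2n^{-1/2}).$$

The arguments are now independent, and $V_b+\tilde D_b$ has the law of $V_b+D_b$. By the last part of Proposition 3.5, this law can be coupled with that of $T(\mathbb G_C)$ with error $O_\prec(n^{-1/2})$. Replacing the arguments one at a time finishes the proof. □

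### 4.2 Coverage probabilities

For the statistics (2), the low frequencies of the Gaussian field take over the role of the noise in Corollary 2.4. For the supremum we use a shift that is constant near the maximizers. This device is due to Florit and Nualart (1995).

Let $r=1/\lceil\log^2n\rceil$. For $z\in\{r,2r,\dots,1-r\}^d$ let $\varphi_z$ be the product of the univariate hat functions at $z_1,\dots,z_d$. The first and last hat are continued as constants to $0$ and $1$, so the $\varphi_z$ sum to one. Call $z$ *inner* if all coordinates exceed $r$ and at least two are smaller than $1-r$. Every other node is within distance $r$, in the maximum norm, of a point where $\mathbb G_C$ vanishes.

For inner $z$, the margins of $\varphi_z$ vanish and $\varphi_z(u)=\int_{[0,u]}\varphi_z'$. The mixed derivative $\varphi_z'$ is bounded by $r^{-d}$ and supported in $[r,1-r]^d$. Given a bridge $\mathbb B$ and $\mathbb G=L\mathbb B$, put $\omega_z=\int(\varphi_z'/c)\,d\mathbb B$. Then

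$$\mathrm{Cov}(\omega_z,\mathbb B(u))=\mathrm{Cov}(\omega_z,\mathbb G(u))=\varphi_z(u).$$

The covariance matrix $\Sigma$ of $\omega$ is nonsingular, and $\|\Sigma\|\le r^{-K}$ by (A2). With $\lambda=\Sigma^{-1}\omega$ we obtain

$$\mathbb G=\mathbb G_\circ+\sum_{z\text{ inner}}\lambda_z\varphi_z,\tag{12}$$

where $\lambda\sim N(0,\Sigma^{-1})$ is independent of $(\mathbb G_\circ,\mathbb B_1,\dots,\mathbb B_d)$. Since $\mathbb G(z)=\mathbb G_\circ(z)+\lambda_z$, the $\lambda_z$ have bounded variances. The sum in (12) therefore has Lipschitz constant $O_\prec(1)$.

Fix $0<\eta\le1/20$ and put $\sigma=n^{-\eta}$. For a smooth function $g$ supported in $[-1,1]$ with $\int g=1$, let

$$S(x)=\int\mathbb I\{x+\sigma s\ge0\}\,g(s)\,ds.\tag{13}$$

Then $|S^{(k)}|\le K\sigma^{-k}$ for $k\le2$.

**Lemma 4.2.** *Let $T$ be as in (2), and let the moments of $g$ of orders $1,\dots,\lceil1/\eta\rceil$ vanish. Let $\mathcal G$ be a $\sigma$-field independent of $\lambda$. Suppose that $\mathbb G_\circ$ and a continuous field $E$ with $\|E\|_\infty\prec n^{-1/4}$ are $\mathcal G$-measurable. Put $V=T(\mathbb G+E)$. For fixed $0<t_1<t_2$,*

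$$\sup_{t_1\le t\le t_2}\big|\mathbb P(V\le t\mid\mathcal G)-\mathbb E[S(t-V)\mid\mathcal G]\big|\prec1/n.$$

**Proof.** Consider first the supremum. Let $\chi$ be smooth and odd, with $|\chi|\le1$ and $\chi=1$ on $[t_1/4,\infty)$. For inner $z$ put $\chi_z=\chi(\mathbb G(z))$, and let $\varphi=\sum_z\chi_z\varphi_z$.

Outside a negligible event, $\|E\|_\infty\le t_1/8$ and $\mathbb G$ oscillates by at most $t_1/8$ over distance $r$. The second claim follows from Gaussian concentration, because $1/r\ge\log^2n$.

In that case let $u$ satisfy $|(\mathbb G+E)(u)|\ge t_1/2$. At every node with $\varphi_z(u)>0$, the value $\mathbb G(z)$ has the same sign and modulus at least $t_1/4$. These nodes are therefore inner, and $\varphi(u)$ is the sign of $(\mathbb G+E)(u)$. It follows that, for $|s|\le\sigma$, $t\ge t_1$ and large $n$,

$$T(\mathbb G+E+s\varphi)\le t+s\quad\Longleftrightarrow\quad T(\mathbb G+E)\le t.$$

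Given $\mathcal G$, the map $\lambda_z\mapsto\lambda_z+s\chi(\mathbb G_\circ(z)+\lambda_z)$ is a diffeomorphism. Changing variables gives

$$\mathbb P(V\le t+s\mid\mathcal G)=\mathbb E[\mathbb I\{V\le t\}J_s\mid\mathcal G]+O_\prec(1/n),\tag{14}$$

uniformly in $s$ and $t$, where

$$J_s=\exp\Big(-s\sum_z\chi_z\omega_z-\frac{s^2}2\sum_{z,z'}\chi_z\Sigma_{zz'}\chi_{z'}\Big)\prod_z\big(1+s\chi'(\mathbb G(z))\big).$$

The number of nodes and $\|\Sigma\|$ are bounded by powers of $\log n$. Hence $\sup_{|s|\le\sigma}|\partial_s^kJ_s|\prec1$ for every fixed $k\ge0$, which also controls the negligible event in (14). Taylor's formula gives $\int J_{\sigma s}\,g(s)\,ds=1+O_\prec(1/n)$. Integrating (14) against $g$ proves the assertion.

For the $L^2$ norm, the Gram matrix of the $\varphi_z$ is at least $r^dI/K$. Given $\mathcal G$, the variable $V^2$ is therefore a noncentral Gaussian quadratic form with $N\to\infty$ eigenvalues, all at least $r^K$. Its characteristic function is bounded by $(1+r^{2K}t^2)^{-N/4}$. On compact subsets of $(0,\infty)$, every fixed derivative of the conditional distribution function of $V$ is thus bounded by a power of $\log n$. Taylor's formula again gives the assertion. □

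Let $Q(t)=\mathbb P(T(\mathbb G_C)\le t)$. As $c>0$, the variable $\mathbb G_C(u)$ is nondegenerate for interior $u$. Hence $Q(0)=0$ and $0<Q<1$ on $(0,\infty)$. Since $Q$ is log-concave, its difference quotients are bounded away from zero and infinity on compact subsets of $(0,\infty)$. Let $q$ solve $Q(q)=\gamma$.

Decompose $\mathbb G^0$ and $\mathbb G^1$ as in (12), and put

$$E=P\mathbb G^1_\circ+R\mathbb G^0_\circ+U,\qquad V=T(\mathbb G^1+E),\qquad T_b=T(\mathbb G^b),\qquad D=V-T_1.$$

By (9) and (10), $\alpha_n^\bullet\approx\mathbb G^1+E$ and $|D|\le\|E\|_\infty\prec n^{-1/4}$. Define

$$\delta_n(t)=Q(t)-\mathbb P(V\le t).$$

The next result shows that only this unconditional error matters for coverage.

**Proposition 4.3.** *For $T$ as in (2), each of the four methods and every $\varepsilon>0$,*

$$\mathbb P\big(T(\alpha_n)\le\hat q^\bullet\big)=\gamma+\delta_n(q)+O(n^{-1/2+\varepsilon}).$$

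**Proof.** Take $S$ as in Lemma 4.2 and put

$$m=\mathbb ES'(q-T_1),\qquad\Delta=\mathbb E[S'(q-T_1)D\mid\mathbb B^0].$$

The variable $\Delta$ is a function of $\mathbb G^0_\circ$, and $\Delta\prec\sigma^{-1}n^{-1/4}$. Apply Lemma 4.2 to $\mathbb G^1+E$ and expand $S$ at $q-T_1$. Uniformly for $t$ near $q$,

$$\mathbb P(V\le t\mid\mathbb B^0)=\gamma+m(t-q)-\Delta+O_\prec\big(\sigma^{-2}\{(t-q)^2+n^{-1/2}\}\big).\tag{15}$$

The same expansion with $E=0$ and $t=q+n^{-1/4}$ shows that $m$ is bounded away from zero and infinity.

Put $e_n=n^{-1/2+5\eta}$. By the independence in Proposition 3.5, the bootstrap law and the law in (15) are the conditional laws of $T(\alpha_n^\bullet)$ and $V$ given the data and $\mathbb B^0$. These two variables differ by $O_\prec(n^{-1/2})$. Evaluate (15) at $t=q+\Delta/m\pm e_n/2$ and use Markov's inequality. Outside a negligible event we obtain

$$|\hat q^\bullet-q-\Delta/m|\le e_n.$$

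Up to a negligible error, the coverage probability thus lies between the two numbers $\mathbb P(T_0\le q+\Delta/m\pm2e_n)$. Their thresholds are functions of $\mathbb G^0_\circ$, so Lemma 4.2 applies to $\mathbb G^0$. Both numbers equal

$$\gamma+m^{-1}\mathbb E[S'(q-T_0)\Delta]+O(e_n).$$

By (3) and (12), the function $u\mapsto\mathrm{Cov}(\mathbb G^0_\circ(u),\mathbb G^0(v))$ has Lipschitz constant at most $K/r$. Lemma 4.1 and (10) give

$$\mathrm{Cov}\big(S'(q-T_0),\Delta\big)=\mathbb E\Big[S'(q-T_1)\,\mathrm{Cov}\big(S'(q-T_0),D\mid\mathbb B^1\big)\Big]=O_\prec(\sigma^{-3}n^{-1/2}).$$

The coverage probability is therefore $\gamma+\mathbb E\Delta+O(e_n)$. Taking expectations in (15) at $t=q$ gives $\mathbb E\Delta=\delta_n(q)+O(e_n)$. Finally, $\eta$ can be taken arbitrarily small. □

**Proof of Theorem 2.5.** For *adm*, Proposition 3.5 gives $V-T(\tilde{\mathbb G})\prec n^{-1/2}$. Since $Q$ is Lipschitz near $q$, it follows that $\delta_n(q)=O(n^{-1/2+\varepsilon})$. Apply Proposition 4.3. □

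### 4.3 The three standard methods

**Proof of Theorem 2.6.** We may assume $\varepsilon<1/20$. Since $D\prec n^{-1/4}$, the events $\{V\le q\}$ and $\{T_1\le q\}$ differ with probability $O_\prec(n^{-1/4})$. Proposition 4.3 then gives the upper bound. For the lower bound it suffices to show that $\delta_n(q)\ge n^{-1/4-\varepsilon}/K$ for every such $\varepsilon$ and large $n$.

*Step 1: averaging over the threshold.* Take $\sigma=n^{-1/20}$. The factor $J_s$ in (14) does not depend on $E$. Applying (14) to $V$ and to $T_1$ gives, for $|s|\le\sigma$,

$$\delta_n(q+s)-\delta_n(q)=\mathbb E\big[(\mathbb I\{T_1\le q\}-\mathbb I\{V\le q\})(J_s-1)\big]+O_\prec(1/n)=O_\prec(\sigma n^{-1/4}).$$

Now use in (13) a probability density $g$ that is positive on $(-1,1)$, so that $S'\ge0$. Averaging the last display against $g$ and expanding $S$ gives

$$\delta_n(q)=\mathbb E[S'(q-T_1)D]+O_\prec(n^{-3/10}).\tag{16}$$

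*Step 2: a two-point bound for $D$.* For *res* and *dm* define

$$N(u)=\mathbb G^0(u)-\mathbb G^0(\tilde u),\qquad\tilde u_j=u_j+\mathbb B^1_j(u_j)/\sqrt n,$$

with $\tilde u$ truncated to the square. For *pdm* define

$$N(u)=-\tfrac12\sum_j\mathbb B^1_j(u_j)\{\mathbb G^0(u+he_j)-\mathbb G^0(u-he_j)\}.$$

Given $\mathbb B^1$, the field $N$ is centered Gaussian. On $[r,1-r]^2$ we have $\theta^+(\tilde u)-u\prec1/n$ and $U\prec n^{-1/2}$. By (9), uniformly on this square,

$$V\ge|\mathbb G^1(u)+N(u)|-O_\prec(n^{-1/2}).$$

Let $u^*$ be a measurable maximizer of $|\mathbb G^1|$, and let $s^*$ be the sign of $\mathbb G^1(u^*)$. Only the event $\{T_1\ge q/2\}$ contributes to (16). For $d=2$ the field $\mathbb G^1$ vanishes on the whole boundary, so on this event $u^*\in[r,1-r]^2$ up to a negligible exception. For every $v$ in that square,

$$D\ge s^*N(u^*)+\Big(s^*\{N(v)-N(u^*)\}-|\mathbb G^1(v)-\mathbb G^1(u^*)|\Big)_+-O_\prec(n^{-1/2}).\tag{17}$$

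The first term has conditional mean zero given $\mathbb B^1$, and the second is nonnegative. It suffices to bound the second from below on a suitable event, taking $v=u^*$ elsewhere.

*Step 3: an event of probability at least $\sigma/K$.* Let $\varphi\ge0$ be smooth, with maximum one and support in $[1/3,2/3]^2$. As in (12), write $\mathbb G^1=\mathbb G_\perp+\lambda\varphi$. Here $\lambda$ is nondegenerate normal and independent of $(\mathbb G_\perp,\mathbb B^1_1)$. Let

$$\Omega=\big\{\|\mathbb G_\perp\|_\infty<q/4,\ \ \mathbb B^1_1>c_1\text{ on }[1/4,3/4]\big\}.$$

The support of the centered Gaussian pair $(\mathbb G_\perp,\mathbb B^1_1)$ is a linear space. It contains a point whose second component is positive on $[1/4,3/4]$. Taking a small multiple of this point shows that $\mathbb P(\Omega)>0$ for some $c_1>0$.

On $\Omega$, the variable $T_1$ is a 1-Lipschitz function of $\lambda$ which takes the value $q$ somewhere in $[0,2q]$. Hence $\Omega_n=\Omega\cap\{|T_1-q|\le\sigma/2\}$ has probability at least $\sigma/K$. On $\Omega_n$ we have $u^*\in[1/3,2/3]^2$ and $S'(q-T_1)\ge1/(K\sigma)$.

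*Step 4: the choice of $v$.* Let $\mathcal L$ be the set of powers of two in $[n^{-1/2-2\varepsilon},n^{-1/2-\varepsilon}]$. For fixed $u\in[1/4,3/4]^2$ consider the variables

$$\{\mathbb G^1(u+\ell e_1)-\mathbb G^1(u)\}/\sqrt\ell,\qquad\ell\in\mathcal L.$$

By (3), their covariances are at most $K\min(\ell,\ell')/\sqrt{\ell\ell'}$ in modulus. Their covariance matrix thus has bounded operator norm, and their sum of squares exceeds $K\log n$ with probability at most $n^{-3}$. By a union bound over the grid of mesh $1/n$ and (4), a bound of this form holds at $u^*$ on $\Omega_n$, except with probability $O(1/n)$.

The set $\mathcal L$ has about $\varepsilon\log_2n$ elements. We can therefore choose $\ell\in\mathcal L$, as a function of $\mathbb B^1$, such that $v=u^*+\ell e_1$ satisfies

$$|\mathbb G^1(v)-\mathbb G^1(u^*)|\le K\sqrt\ell,$$

where $K$ now depends on $\varepsilon$.

*Step 5: the noise between $u^*$ and $v$.* Use (7) for $\mathbb G^0$ with $j=1$. On compact subsets of the open square, its last two terms are Lipschitz in $u_1$ in the $L^2$ norm. The field $\mathbb K$ has independent increments in $u_1$. Their variance per unit length is $p_1(1-p_1)$, which is bounded below there because $c>0$.

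Up to a term with conditional standard deviation $O_\prec(n^{-1/2})$, the difference $N(v)-N(u^*)$ is a linear combination of increments of $\mathbb K$ in the first coordinate.

- For *res* and *dm*, one increment lies over $[u_1^*,u_1^*+\ell]$ and has coefficient one. On $\Omega_n$ the other lies to the right of $u_1^*+c_1n^{-1/2}$.
- For *pdm*, the increments lie over intervals of length $\ell$ that start at $u_1^*-h$, $u_1^*$ and $u_1^*+h$. The last interval carries a single increment, whose coefficient has modulus at least $c_1/2$ on $\Omega_n$.

In both cases the intervals are disjoint for large $n$. Hence

$$\mathrm{Var}\big(N(v)-N(u^*)\mid\mathbb B^1\big)\ge\ell/K$$

on $\Omega_n$, up to a negligible event.

By Steps 4 and 5, the positive part in (17) has conditional mean at least $\sqrt\ell/K\ge n^{-1/4-\varepsilon}/K$ on $\Omega_n$, except with probability $O(1/n)$. Step 3 and (16) now give

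$$\delta_n(q)\ge n^{-1/4-\varepsilon}/K-O_\prec(n^{-3/10}).$$

Since $\varepsilon<1/20$, the first term dominates. This completes the proof. □

## References

Bücher, A. and Dette, H. (2010). A note on bootstrap approximations for the empirical copula process. Statistics and Probability Letters 80, 1925–1932.

Bücher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. Journal of Theoretical Probability 32, 1145–1165.

Bücher, A. and Pakzad, C. (2025). The empirical copula process in high dimensions: Stute's representation and applications. arXiv:2405.05597.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. Annals of Statistics 6, 882–894.

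Dubins, L. E. (1968). On a theorem of Skorohod. Annals of Mathematical Statistics 39, 2094–2097.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. Annals of Probability 48, 2494–2524.

Falk, M. and Kaufmann, E. (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. Annals of Statistics 19, 485–495.

Falk, M. and Reiss, R.-D. (1989). Weak convergence of smoothed and nonsmoothed bootstrap quantile estimates. Annals of Probability 17, 362–371.

Fermanian, J.-D., Radulović, D. and Wegkamp, M. (2004). Weak convergence of empirical copula processes. Bernoulli 10, 847–860.

Florit, C. and Nualart, D. (1995). A local criterion for smoothness of densities and application to the supremum of the Brownian sheet. Statistics and Probability Letters 22, 25–31.

Hartigan, J. A. (1969). Using subsample values as typical values. Journal of the American Statistical Association 64, 1303–1317.

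Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. Journal of Fourier Analysis and Applications 4, 651–668.

Kiriliouk, A., Segers, J. and Tsukahara, H. (2019). Resampling procedures with empirical beta copulas. arXiv:1905.12466.

Kojadinovic, I. and Stemikovskaya, K. (2019). Subsampling (weighted smooth) empirical copula processes. Journal of Multivariate Analysis 173, 704–723.

Kojadinovic, I. and Yi, B. (2023). Resampling techniques for a class of smooth, possibly data-adaptive empirical copulas. arXiv:2301.05495.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 32, 111–131.

Ledoux, M. and Talagrand, M. (1991). Probability in Banach Spaces. Springer, Berlin.

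Massart, P. (1989). Strong approximation for multivariate empirical and related processes, via KMT constructions. Annals of Probability 17, 266–291.

McCarthy, P. J. (1969). Pseudo-replication: half samples. Review of the International Statistical Institute 37, 239–264.

Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. Journal of Multivariate Analysis 100, 377–386.

Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. Bernoulli 18, 764–782.

Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. Annals of Probability 12, 361–379.
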